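# The Dimension of the Equilibrium Set Determines the Cost of Optimal Generalized Nash Equilibrium Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** To quantify how much harder it is to select an equilibrium than to find one, we study the oracle complexity of optimal generalized Nash equilibrium selection in monotone games. Under an error bound with exponent $p\ge1$ and constant $\kappa$, some equilibrium can be located to accuracy $\varepsilon$ with about $\kappa\varepsilon^{1-p}$ pseudogradient evaluations. We prove that optimizing a convex selection function multiplies this cost by $\min\{d,\varepsilon^{-2}\}$, up to logarithms, where $d$ is the dimension of the equilibrium set. The upper bound comes from a semi-decentralized algorithm that calls any Fejér monotone seeking method $O(d\log^2(d/\varepsilon))$ times, whatever the number of agents and without knowing $d$. The lower bound holds for all randomized algorithms, even when an equilibrium is known in advance. For large $d$, it shows that a hybrid steepest descent method with a Tikhonov inner layer is optimal up to a constant.

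## I. Introduction

A generalized game is a collection of optimization problems coupled through their costs and through shared constraints. If the game is monotone, its variational generalized Nash equilibria (v-GNEs) [1] form a convex set, and one may look for the element that minimizes a convex selection function. Two frameworks address this problem: Tikhonov regularization [2], [3] and the hybrid steepest descent method (HSDM) [4], [5]. Benenati, Ananduta and Grammatico [3] relate the two and observe similar speeds in simulation, although the Tikhonov inner layer converges linearly. This raises a basic question: does fast equilibrium *seeking* allow fast equilibrium *selection*?

Rates for regularized extragradient schemes are given in [6]–[8]. Approximating the optimal selection value requires some regularity of the equilibrium set [9]. Under weak sharpness of order $q\ge2$, the bounds in [6, Thm. 2] give $O(\varepsilon^{-q-1})$ evaluations after optimizing the regularization exponent. For convex potential games with quadratic growth, the method in [9] needs $O(\varepsilon^{-1})$ evaluations, up to logarithms. To our knowledge, neither a matching lower bound for monotone games with an error bound nor an upper bound governed by the dimension of the equilibrium set is available.

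In this paper, we answer the question, up to logarithms, for every Hölderian error bound (Theorem 1). Weak sharpness of order $q\ge2$ implies our error bound with $p=q-1$. In that case we obtain $O(\varepsilon^{-q})$ evaluations in general, and $O(d\,\varepsilon^{2-q})$ up to logarithms when the equilibrium set has dimension $d$. For $p=1$, seeking converges linearly, and selection takes polylogarithmically many evaluations for fixed $d$. For large $d$, it takes $\Theta(\kappa\varepsilon^{-2})$ evaluations, so the acceleration available in potential games is impossible.

Our algorithm uses the center-of-gravity method [10] and the bisector cuts known from fixed-point computation [11], [12]. Its new component is an inner layer that makes these cuts effective in a subspace of dimension below $2d$, although the affine hull of the equilibria is never identified accurately. The lower bound borrows staggered max-functions [13], shift operators [14] and the reduction of randomized algorithms to block Krylov spaces [15]. Its new components are a retraction by sorting and a chain of projections that enforces the error bound without revealing information.

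*Notation.* The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices), and $\mathbb B_r$ is the closed ball of radius $r$ about the origin. For a closed convex set $C$, $\operatorname{proj}_C$ and $\mathrm N_C$ are its projection and normal cone. Volumes of subsets of a subspace $W$ are $\dim W$-dimensional; for $W=\{0\}$, a point has volume $1$. We set $1/0=\infty$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ in our results depend only on $p$.

*Operator theory.* We use the following facts [16, Ch. 20, 23].

- If $\mathcal M$ is nonexpansive, then $\frac12(\mathrm{Id}-\mathcal M)$ is monotone and $1$-Lipschitz.
- If $\mathcal T$ is maximally monotone and has a zero, then $\operatorname{zer}\mathcal T$ is closed and convex. Moreover, $\mathcal J_{\mathcal T}:=(\mathrm{Id}+\mathcal T)^{-1}$ satisfies $\|\omega-\mathcal J_{\mathcal T}\omega\|\le\operatorname{dist}(\omega,\operatorname{zer}\mathcal T)$.
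- If, in addition, $\mathcal T:\mathbb R^n\to\mathbb R^n$ is continuous, then the *resolvent path* $h\mapsto\mathcal J_{h\mathcal T}\omega$ is continuous on $[0,\infty)$ and converges to a zero as $h\to\infty$. Along it, $\|\mathcal T(\cdot)\|\le\|\mathcal T(\omega)\|$.

## II. Equilibrium selection as an oracle problem

Each of $N$ agents minimizes a cost $J_i(x_i,x_{-i})$, convex and continuously differentiable in $x_i$, over a compact convex set $\mathcal X_i$, subject to the shared constraints $Ax\le b$. Let $F:=\operatorname{col}((\nabla_{x_i}J_i)_i)$ be the pseudogradient, and let $\omega=(x,\lambda)\in\mathbb R^n$ collect the decisions and multipliers. The Karush–Kuhn–Tucker operator is

$$\mathcal T:=G+\mathrm N_{\boldsymbol\Omega},\qquad G(\omega):=\begin{bmatrix}F(x)+A^\top\lambda\\ b-Ax\end{bmatrix},\qquad \boldsymbol\Omega:=\prod_i\mathcal X_i\times\mathbb R^m_{\ge0}.$$

For continuous $F$ and under Slater's condition, $\mathcal S:=\operatorname{zer}\mathcal T$ is nonempty and compact, and its $x$-components are the v-GNEs. The selection problem is

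$$\phi^*:=\min\{\phi(\omega):\omega\in\mathcal S\}.\tag{1}$$

We fix a solution $\omega^*$ and write $\delta(\omega):=\operatorname{dist}(\omega,\mathcal S)$. The numerical constants in the first two assumptions are normalizations.

**Assumption 1.** $G$ is monotone and $1$-Lipschitz on $\mathbb R^n$. The set $\mathcal S$ is nonempty, lies in $\mathbb B_1$, and has affine dimension at most $d$, where $d\geq 1$.

**Assumption 2.** $\phi$ is differentiable, $\|\nabla\phi\|\le1$ on $\mathbb B_2$, and $\phi-\frac\mu2\|\cdot\|^2$ is convex, where $\mu\in[0,\frac14]$.

**Assumption 3.** For some $p\ge1$ and $\kappa\ge1$,

$$\min\{1,\delta(\omega)\}^p\le\kappa\|v\|\qquad\text{whenever }v\in\mathcal T(\omega).$$

Linear-quadratic games with polyhedral constraints satisfy Assumption 3 with $p=1$ [17].

**Definition 1.** A point $\omega$ is an *$\varepsilon$-optimal equilibrium* if $\delta(\omega)\le\varepsilon$ and $\phi(\omega)\le\phi^*+\varepsilon$.

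An algorithm knows $\boldsymbol\Omega$, $\phi$ and the parameters above. It learns about $G$ only by evaluating it at adaptively chosen points, and all other computation is free. Let $\mathfrak C$ be the smallest number of evaluations with which some randomized algorithm finds an $\varepsilon$-optimal equilibrium, with probability at least $\frac12$, in every instance of any size that satisfies Assumptions 1–3. Throughout, $0<\varepsilon\le1/320$.

**Theorem 1.** Let $\kappa\ge80$ and $d\ge2$, and set $\Lambda:=\min\{\varepsilon^{-2},(\mu\varepsilon)^{-1}\}$.

1. If $d\ge\Lambda$, then $\mathfrak C=\Theta(\Lambda\,\kappa\,\varepsilon^{1-p})$.
2. If $d<\Lambda$, then
$$\mathfrak C=\Omega(d\,\kappa\,\varepsilon^{1-p})\qquad\text{and}\qquad\mathfrak C=O\big(d\,\kappa\,\varepsilon^{1-p}\log^{j}(1/\varepsilon)\big),$$
with $j=2$ for $p>1$ and $j=3$ for $p=1$.

The upper bounds are attained by deterministic algorithms.

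## III. Semi-decentralized equilibrium selection

We treat equilibrium seeking as a subroutine that the agents run from a prescribed starting point.

**Definition 2.** A map $\mathcal R$ is a *$\zeta$-seeking map* if, whenever $\delta(\omega)\le3$,

$$\delta(\mathcal R\omega)\le\zeta,\qquad\|\mathcal R\omega-s\|\le\|\omega-s\|\quad\forall s\in\mathcal S.$$

Any Fejér monotone algorithm that converges to $\mathcal S$ defines such a map when run for long enough. To obtain an efficient one, we apply the forward-backward-forward splitting [18] to a Tikhonov-regularized problem and average the iterates. Given $\omega$ and $r\in(0,3]$, set $\alpha:=(r/4)^p/(\kappa r)$, $T:=\lceil30/\alpha\rceil$, $z_0:=\omega$, and

$$\begin{aligned}y_t&=\operatorname{proj}_{\boldsymbol\Omega}\Big(\frac{2z_t-G(z_t)+\alpha\omega}{2+\alpha}\Big),\qquad z_{t+1}=y_t-\tfrac12\big(G(y_t)-G(z_t)\big),\\ \mathcal H_r(\omega)&:=\frac{2z_T+\alpha\sum_{t=0}^{T-1}y_t}{2+\alpha T}.\end{aligned}\tag{2}$$

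Here each agent updates its own decision, while a coordinator updates the multiplier.

**Lemma 1.** Let Assumptions 1 and 3 hold, and let $\delta(\omega)\le r$. Then $\delta(\mathcal H_r\omega)\le r/2$, and $\|\mathcal H_r\omega-s\|\le\|\omega-s\|$ for all $s\in\mathcal S$. Computing $\mathcal H_r\omega$ takes $O(\kappa r^{1-p})$ evaluations.

Let $\mathcal R_{r,\zeta}$ apply $\mathcal H_r,\mathcal H_{r/2},\dots$ for as long as the index exceeds $\zeta$. Then $\mathcal R_{3,\zeta}$ is a $\zeta$-seeking map, with cost

$$O(\kappa\log(3/\zeta))\ \text{ if }p=1,\qquad O(\kappa\zeta^{1-p})\ \text{ if }p>1.\tag{3}$$

In Algorithm 1, the coordinator maintains a convex set $C$ of candidates for $\omega^*$ and a subspace $W$ spanned by observed displacements. Each HSDM step cuts $C$ with a half-space. The inner layer continues until it either discovers a new direction or eliminates the entire slice of $C$ above the centroid of $\operatorname{proj}_WC$.

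---

**Algorithm 1.** Subspace cutting for optimal GNE selection

**Initialization.** Let $\mathcal R$ be a $(2^{-14}\varepsilon)$-seeking map. Set $C\leftarrow\mathbb B_2$, $W\leftarrow\{0\}$, $w\leftarrow\mathcal R(0)$.

**Outer iteration: while** $\operatorname{vol}(\operatorname{proj}_WC)\ge\operatorname{vol}(W\cap\mathbb B_{\varepsilon^2/12})$

1. The coordinator computes the centroid $\xi$ of $\operatorname{proj}_WC$.
2. **Inner iteration: while** $\Sigma:=C\cap(\xi+W^\perp)$ is nonempty
   - **Agents:** Receive $\omega=\operatorname{proj}_\Sigma(w)$ and compute $s=\mathcal R(\omega)$. Receive $\nabla\phi(s)$ and compute $w^+=\mathcal R(s-\varepsilon\nabla\phi(s))$.
   - **Coordinator:** Update
   $$C\leftarrow C\cap\{z:\|w^+-z\|^2+\varepsilon^2/4\le\|\omega-z\|^2\},\tag{4}$$
   then set $\Delta\leftarrow w^+-w$ and $w\leftarrow w^+$. If
   $$15\|\operatorname{proj}_{W^\perp}\Delta\|>\max\{\|\operatorname{proj}_W\Delta\|,\varepsilon\},\tag{5}$$
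   set $W\leftarrow W+\operatorname{span}\{\Delta\}$ and terminate the inner iteration.

**Output.** The computed point $s$ with the smallest value of $\phi$.

---

The next two lemmas hold under Assumptions 1 and 2.

**Lemma 2.** Each inner iteration terminates within $2\log_2(12/\varepsilon)+2$ steps.

**Lemma 3.** Throughout Algorithm 1, $\dim W<2d$.

**Proposition 1.** Under Assumptions 1 and 2, Algorithm 1 returns an $\varepsilon$-optimal equilibrium after $O(d\log(d/\varepsilon)\log(1/\varepsilon))$ calls to $\mathcal R$.

**Remark 1.** Proposition 1 uses no error bound, and $d$ is not an input of the algorithm. The seeking accuracy is only a constant fraction of $\varepsilon$, which is what yields the exact exponent in Theorem 1 for $p>1$. We do not bound the arithmetic cost of the coordinator's projections, volumes and centroids.

## IV. Lower bound and comparison with the hybrid steepest descent method

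For large $d$, we use the HSDM [4], [5] with (2) as its inner layer:

$$\begin{aligned}\omega_0&=\mathcal R_{1,\varepsilon}(0),\qquad\gamma_k=\max\Big\{\varepsilon,\frac{2\mu}{4+\mu^2k}\Big\},\\ \omega_{k+1}&=\mathcal R_{\gamma_k+\varepsilon,\,\varepsilon}\big(\omega_k-\gamma_k\nabla\phi(\omega_k)\big).\end{aligned}\tag{6}$$

Its analysis follows that of the projected subgradient method.

**Proposition 2.** Under Assumptions 1–3, after $O(\Lambda\kappa\varepsilon^{1-p})$ evaluations, the iterate of (6) with the smallest value of $\phi$ is an $\varepsilon$-optimal equilibrium.

We now construct games on which no algorithm does substantially better than the best of Algorithm 1 and (6). For $\kappa\ge80$ and $d\ge2$, let

$$\begin{gathered}\beta:=16\varepsilon,\qquad K:=\big\lfloor\min\{d,\beta^{-2},(2\mu\beta)^{-1}\}\big\rfloor-1,\qquad M:=\big\lfloor\kappa(20\beta)^{1-p}/80\big\rfloor,\\ \tau:=\frac{\varepsilon}{10(K+1)\sqrt M},\qquad\bar k:=KM-\lceil M/2\rceil.\end{gathered}$$

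Then $K,M\ge1$ and $20\beta\le1$. The construction has three components. The first forces $K$ successive discoveries, the second makes each of them cost $M$ evaluations, and the third enforces Assumption 3.

*Sorting.* Define the polytope

$$\mathcal P:=\big\{y\in\mathbb R^{K+1}:\ \|y\|_\infty\le\beta/\sqrt M,\ \ y_0\ge y_i-2i\tau\ \text{ for }i=1,\dots,K\big\}.$$

The map $\mathcal Q$ first clips every entry of $y$ to $[-\beta/\sqrt M,\beta/\sqrt M]$. It then applies, for $i=1,\dots,K$ in this order, the comparator

$$(y_0,y_i)\leftarrow\big(\max\{y_0,\,y_i-2i\tau\},\ \min\{y_i,\,y_0+2i\tau\}\big).\tag{7}$$

*Delay.* Consider matrices $Y\in\mathbb R^{(K+1)\times M}$ with rows $Y_0,\dots,Y_K$ and columns $Y^1,\dots,Y^M$. Let

$$\mathcal D(Y):=[\mathcal Q(Y^M),Y^1,\dots,Y^{M-1}].$$

We write $U$ for the plain cyclic shift of the columns of a matrix, so that $UY=[Y^M,Y^1,\dots,Y^{M-1}]$.

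*Confinement.* Let $I$ be the segment of constant rows with norm at most $\beta$. For $i=1,\dots,K+1$, let

$$Z_i:=\{Y:\ Y_0,\dots,Y_{i-1}\in I,\ \ \|Y_i\|_\infty\le\tau\},$$

where the last condition is void for $i=K+1$. Let $\mathcal N_i$ be the projection onto the convex set $\{Y:\operatorname{dist}(Y,Z_i)\le2\beta+i\tau\sqrt M\}$, and let $\mathcal N:=\mathcal N_{K+1}\circ\dots\circ\mathcal N_1$.

To handle randomized algorithms, we add padding variables $Y'\in\mathbb R^{\nu\times(\bar k+1)}$, with $\nu$ large. We identify the pairs $(Y,Y')$ with $\mathbb R^n$ and set

$$\mathcal M_0(Y,Y'):=\big(\mathcal D(\mathcal NY),\tfrac12UY'\big),\qquad\mathcal M:=\mathcal M_0\circ\operatorname{proj}_{\mathbb B_2}.$$

Let $c\in\mathbb R^n$ be the unit vector whose entries are $1/\sqrt M$ in the row $Y_0$ and zero elsewhere. For an orthogonal matrix $V$, define

$$F(x):=\tfrac12\big(x-V\mathcal M(V^\top x)\big),\qquad\phi(x):=\tfrac12\langle Vc,x\rangle+\tfrac\mu2\|x\|^2.\tag{8}$$

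The game has $n$ agents with $\mathcal X_i=[-2,2]$, costs $J_i(x)=\int_0^{x_i}F_i(t,x_{-i})\,dt$, and no shared constraints. Thus $G=F$.

**Lemma 4.** The instance (8) satisfies Assumptions 1–3, and

$$\mathcal S=V\big\{([y,\dots,y],0):y\in\mathcal P\big\}.\tag{9}$$

In particular, the origin is an equilibrium.

List the entries of $Y_1,\dots,Y_K$ row by row, from left to right. Let $E_l\subset\mathbb R^n$ be the coordinate subspace of the row $Y_0$ and the first $l$ listed entries. The linear map $L(Y,Y'):=(UY,\frac12UY')$ satisfies $LE_l\subseteq E_{l+1}$.

**Lemma 5.** Let $0\le l<KM$ and $z=(Y,Y')\in\mathbb B_2$. If all entries of $Y$ outside $E_l$ have modulus at most $\tau$, then $\mathcal M(z)-Lz\in E_{l+1}$.

**Proposition 3.** For sufficiently large $\nu$, the following holds. For every randomized algorithm that makes at most $\bar k$ evaluations, there is a $V$ such that the algorithm returns an $\varepsilon$-optimal equilibrium of (8) with probability at most $1/10$.

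**Remark 2.** Against deterministic algorithms, $O(KM)$ agents suffice and $\frac12UY'$ can be replaced by $0$ (Appendix H). For $M=1$, the single step $x\mapsto x-2F(x)$ then maps every point to an exact equilibrium. Selection nevertheless requires $K$ evaluations.

Table I summarizes the results.

| Task | Pseudogradient evaluations | Method |
|---|---|---|
| Seeking | $O(\kappa\varepsilon^{1-p})$, times a logarithm if $p=1$ | (2) |
| Selection, $d<\Lambda$ | $\Theta(d\,\kappa\varepsilon^{1-p})$ up to logarithms | Algorithm 1 |
| Selection, $d\ge\Lambda$, $\mu\le\varepsilon$ | $\Theta(\kappa\varepsilon^{-p-1})$ | HSDM (6) |
| Selection, $d\ge\Lambda$, $\mu>\varepsilon$ | $\Theta(\kappa\mu^{-1}\varepsilon^{-p})$ | HSDM (6) |

*Table I: Cost of equilibrium seeking and of optimal equilibrium selection.*

## V. Conclusion

Under a Hölderian error bound, selecting an optimal equilibrium costs as much as $\min\{d,\Lambda\}$ runs of the seeking method (2), up to logarithms. A coordinator that accumulates cuts attains this cost when the equilibrium set has low dimension. Otherwise, the HSDM with a Tikhonov inner layer attains it. The exact logarithmic factor in Theorem 1 remains open. Our lower bound also uses nondifferentiable pseudogradients, so it leaves room for faster methods in smoother games.

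## Appendix

### A. Proof of Lemma 1

By (2), $2(z_t-z_{t+1})=v_t+\alpha(y_t-\omega)$ for some $v_t\in\mathcal T(y_t)$, and $\|z_{t+1}-y_t\|\le\|z_t-y_t\|$. Hence, for every $u$,

$$\begin{aligned}\|z_{t+1}-u\|^2-\|z_t-u\|^2&=\|z_{t+1}-y_t\|^2-\|z_t-y_t\|^2-2\langle z_t-z_{t+1},y_t-u\rangle\\&\le-\langle v_t+\alpha(y_t-\omega),y_t-u\rangle.\end{aligned}\tag{10}$$

By convexity of the squared norm,

$$\big(1+\tfrac{\alpha T}2\big)\|\mathcal H_r\omega-u\|^2\le\|z_T-u\|^2+\tfrac\alpha2\sum_{t<T}\|y_t-u\|^2.\tag{11}$$

For $u\in\mathcal S$, monotonicity shows that the last inner product in (10) is at least $\frac\alpha2(\|y_t-u\|^2-\|\omega-u\|^2)$. Summing over $t$ bounds the right side of (11) by $(1+\frac{\alpha T}2)\|\omega-u\|^2$. This gives the Fejér property.

For $u=\mathcal J_{\mathcal T/\alpha}\omega$, the same inner product is at least $\alpha\|y_t-u\|^2$. The right side of (11) is then at most $\|\omega-u\|^2\le r^2$. Since $1+\alpha T/2\ge16$, we get $\|\mathcal H_r\omega-u\|\le r/4$.

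Finally, $\alpha(\omega-u)\in\mathcal T(u)$ and $\kappa\alpha r=(r/4)^p<1$. Assumption 3 therefore gives $\delta(u)\le r/4$, and so $\delta(\mathcal H_r\omega)\le r/2$. The cost is $2T=O(\kappa r^{1-p})$. ∎

### B. Proof of Lemma 2

Suppose that steps $t=1,\dots,T$ of one inner iteration are executed. Let $w_0$ be the initial value of $w$, and let $\Sigma_t,\omega_t,w_t$ be the values of $\Sigma,\omega,w^+$ at step $t$. Let $y_t$ be the projection of $w_t$ onto $\xi+W^\perp$. Since $\Sigma_t\subset\xi+W^\perp$, we have $\omega_t=\operatorname{proj}_{\Sigma_t}(y_{t-1})$. Define

$$\rho_t^2:=\|w_t-y_t\|^2+\tfrac{\varepsilon^2}4,\qquad D_t:=\|\omega_t-y_{t-1}\|,\qquad a_t^2:=\rho_t^2+D_t^2,\qquad u_t:=\|y_t-y_{t-1}\|.$$

All $w_t$ and $\omega_t$ lie in $\mathbb B_2$, so $\varepsilon/2\le a_t\le6$.

Let $2\le t<T$. The point $\omega_{t+1}$ lies in $\Sigma_t$ and satisfies the cut (4) of step $t$. This cut and the projection inequality for $\Sigma_t$ give

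$$\rho_t^2+D_{t+1}^2\le\|\omega_t-\omega_{t+1}\|^2\le\|y_{t-1}-\omega_{t+1}\|^2-D_t^2\le(D_{t+1}+u_t)^2-D_t^2.$$

Consequently,

$$a_t^2\le2a_{t+1}u_t+u_t^2.\tag{12}$$

The test (5) failed at step $t$. Both $\|\operatorname{proj}_W\Delta\|$ and $\varepsilon$ are at most $\rho_t+\rho_{t-1}$, so $u_t\le(a_t+a_{t-1})/15$. If $a_t\ge a_{t-1}/2$, then $u_t\le a_t/5$, and (12) yields $a_{t+1}\ge2a_t$.

Thus, once the sequence $(a_t)$ fails to halve, it at least doubles at every later step. Since it stays in $[\varepsilon/2,6]$, there are at most $\log_2(12/\varepsilon)$ halvings and at most as many doublings. ∎

### C. Proof of Lemma 3

Suppose that $2d$ vectors $\Delta$ have been added to $W$. Normalize them and take them as the columns of a matrix with singular values $\sigma_1\ge\dots\ge\sigma_{2d}$. By (5), each column has distance more than $1/16$ from the span of its predecessors. Hence $\prod_j\sigma_j>16^{-2d}$.

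Each $\Delta$ is a difference of two outputs of $\mathcal R$, and $\|\Delta\|>\varepsilon/15$. Each column is therefore within $\theta:=30\cdot2^{-14}$ of $\operatorname{span}(\mathcal S-\mathcal S)$, whose dimension is at most $d$. By the Eckart–Young theorem, $\sum_{j>d}\sigma_j^2\le2d\theta^2$. Also $\sum_{j\le d}\sigma_j^2\le2d$.

Applying the arithmetic-geometric mean inequality to the two groups gives $\prod_j\sigma_j\le(2\theta)^d<256^{-d}$, a contradiction. ∎

### D. Proof of Proposition 1

*Termination.* Let $v:=\operatorname{vol}(\operatorname{proj}_WC)$, which initially equals $1$. An outer iteration that enlarges $W$ multiplies $v$ by at most $4$, because $C\subseteq\mathbb B_2$. By Lemma 3, there are fewer than $2d$ such iterations.

After any other outer iteration, the convex set $\operatorname{proj}_WC$ no longer contains its former centroid $\xi$. If $W=\{0\}$, then $C$ is empty and the algorithm stops. Otherwise, the new projection lies in a half-space whose boundary passes through $\xi$. By Grünbaum's theorem [19], such a half-space contains at most the fraction $1-1/e$ of the former volume.

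The stopping threshold is at least $(\varepsilon^2/(6\sqrt{2d}))^{2d}$, as one sees by inscribing a cube in the ball. Hence there are $O(d\log(d/\varepsilon))$ outer iterations, and Lemma 2 gives the number of calls.

*Correctness.* Every computed $s$ satisfies $\delta(s)\le\varepsilon$. Suppose that all of them satisfy $\phi(s)>\phi^*+\varepsilon$. By Definition 2 and convexity, at every step,

$$\begin{aligned}\|w^+-\omega^*\|^2&\le\|s-\omega^*\|^2-2\varepsilon(\phi(s)-\phi^*)+\varepsilon^2\\&\le\|\omega-\omega^*\|^2-\varepsilon^2.\end{aligned}$$

The function $z\mapsto\|w^+-z\|^2-\|\omega-z\|^2$ is affine, with gradient norm at most $8$. Every cut (4) therefore retains the ball $\omega^*+\mathbb B_{\varepsilon^2/12}$. The algorithm then never stops, which is a contradiction. ∎

### E. Proof of Proposition 2

By Lemma 1, $\delta(\omega_k)\le\varepsilon$ for all $k$. Let $r_k:=\|\omega_k-\omega^*\|^2$, so that $r_0\le1$. As long as $\phi(\omega_k)>\phi^*+\varepsilon$,

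$$r_{k+1}\le(1-\mu\gamma_k)r_k+\gamma_k^2-2\gamma_k\varepsilon.\tag{13}$$

Set $\bar r_k:=4/(4+\mu^2k)$, so that $\gamma_k=\max\{\varepsilon,\mu\bar r_k/2\}$. Let $k_0$ be the first index with $\gamma_{k_0}=\varepsilon$. If $\mu\le2\varepsilon$, then $k_0=0$. Otherwise $\Lambda=(\mu\varepsilon)^{-1}$ and $k_0\le2\Lambda+1$.

For $k<k_0$, (13) and induction give $r_{k+1}\le\bar r_k-\mu^2\bar r_k^2/4\le\bar r_{k+1}$. Thus $r_{k_0}\le\min\{1,2\varepsilon/\mu\}$. Afterwards, $r_k$ decreases by at least $\varepsilon^2$ per step. An $\varepsilon$-optimal iterate therefore occurs within $O(\Lambda)$ steps.

Step $k$ uses at most $\log_2(4\gamma_k/\varepsilon)$ maps $\mathcal H_r$, each costing $O(\kappa\varepsilon^{1-p})$. For $k<k_0$, we have $\gamma_k/\varepsilon\le2\Lambda/(k+1)$, and $\sum_{j=1}^{k_0}\ln(8\Lambda/j)\le8\Lambda$. The total number of maps, including the $O(\log(1/\varepsilon))$ used for $\omega_0$, is $O(\Lambda)$. ∎

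### F. Proof of Lemma 4

*Basic properties.* The comparator (7) sorts the pair $(y_0,y_i-2i\tau)$, so it is nonexpansive. It preserves the clipping box and establishes $y_0\ge y_i-2i\tau$. Later comparators leave $y_i$ unchanged and cannot decrease $y_0$. Hence $\mathcal Q$ is a nonexpansive retraction onto $\mathcal P$.

It follows that $\mathcal M$ is nonexpansive and that $F$ is monotone and $1$-Lipschitz. In particular, each $J_i$ is convex in $x_i$.

Let $\mathcal S_0$ be the set in braces in (9). It has dimension at most $K+1\le d$, and it lies in $\mathbb B_1$ because $(K+1)\beta^2\le1$. For $z=(Y,Y')$, write

$$D:=\operatorname{dist}(z,\mathcal S_0),\qquad\eta:=\|z-\mathcal M(z)\|=2\|F(Vz)\|.$$

*Small distances.* Let $D\le\beta$. Then $z\in\mathbb B_2$. The $Y$-component of every point of $\mathcal S_0$ is within $\beta$ of each $Z_i$, so $\operatorname{dist}(Y,Z_i)\le2\beta$ and $\mathcal NY=Y$.

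Set $y:=\mathcal Q(Y^M)\in\mathcal P$. Telescoping over the columns gives $\|Y^j-y\|\le\sqrt M\|Y-\mathcal DY\|$ for each $j$. Moreover, $\|Y'\|\le2\|Y'-\frac12UY'\|$. Therefore $D\le2M\eta$.

The fixed-point set of $\mathcal M$ is convex and contains $\mathcal S_0$. By the last inequality, it has no point with $0<D\le\beta$. It thus equals $\mathcal S_0$.

*Intermediate distances.* If $D>\beta$, the resolvent path of $\mathrm{Id}-\mathcal M$ from $z$ contains a point at distance exactly $\beta$ from $\mathcal S_0$. Its residual is at most $\eta$, so the previous case gives $\beta\le2M\eta$. For all $D\le20\beta$, we conclude that $D\le40M\eta$, and hence

$$D^p\le(20\beta)^{p-1}\,80M\|F(Vz)\|\le\kappa\|F(Vz)\|.$$

*Large distances.* The matrix $\mathcal N(\cdot)$ is always within $3\beta$ of $Z_{K+1}$. Any matrix in $Z_{K+1}$ becomes the $Y$-component of a point of $\mathcal S_0$ when the entries of its row $Y_0$ are raised to $\beta/\sqrt M$. This moves it by at most $2\beta$.

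The map $\mathcal D$ is nonexpansive and fixes these components. Hence $\operatorname{dist}(\mathcal M(z),\mathcal S_0)\le5\beta+D/2$. For $D\ge20\beta$, this gives $\eta\ge D/4$, so $\min\{1,D\}^p\le D\le8\|F(Vz)\|$.

*Local constraints.* Since $\mathcal M_0(0)=0$, the range of $\mathcal M$ lies in $\mathbb B_2$. Thus $x-2F(x)\in[-2,2]^n$ for every $x$. Every normal vector $g$ to this box at $x$ then satisfies $\langle g,F(x)\rangle\ge0$, so $\|F(x)+g\|\ge\|F(x)\|$. This proves (9) and Assumptions 1 and 3.

Assumption 2 holds because $\|\nabla\phi\|\le\frac12+2\mu\le1$ on $\mathbb B_2$. ∎

### G. Proof of Lemma 5

Let $Y_i$ be the row that contains the $(l+1)$-th listed entry. All earlier rows belong to $E_l$.

Each $\mathcal N_j$ moves its argument toward its projection onto $Z_j$. Hence $\mathcal N_1,\dots,\mathcal N_i$ change only the rows before $Y_i$ and the entries of $Y_i$ with modulus above $\tau$. All these entries belong to $E_l$.

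The resulting matrix $\tilde Y$ satisfies $\operatorname{dist}(\tilde Y,Z_i)\le2\beta+i\tau\sqrt M$, and its rows after $\tilde Y_i$ have entries of modulus at most $\tau$. Since $0\in I$, every row $y$ satisfies

$$\operatorname{dist}(y,I)\le\operatorname{dist}(y,[-\tau,\tau]^M)+\tau\sqrt M.$$

It follows that

$$\operatorname{dist}(\tilde Y,Z_{j+1})\le\operatorname{dist}(\tilde Y,Z_j)+\tau\sqrt M\qquad(i\le j\le K).$$

The remaining projections therefore fix $\tilde Y$. Thus $\mathcal NY=\tilde Y$ and $\tilde Y-Y\in E_l$.

In the last column $y=\tilde Y^M$, the entries $y_i,\dots,y_K$ have modulus at most $\tau$, so they are not clipped. After the $i$-th comparator,

$$y_0\ge-(2i+1)\tau\ge y_j-2j\tau\qquad\text{for all }j>i.$$

The later comparators thus do nothing. Hence $\mathcal D\tilde Y-U\tilde Y$ is supported on the first entries of rows $0,\dots,i$, which belong to $E_{l+1}$. Adding $U(\tilde Y-Y)\in E_{l+1}$ proves the claim. ∎

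### H. Proof of Proposition 3

Draw $V$ uniformly from the orthogonal group. By averaging, it suffices to bound the success probability of a deterministic algorithm.

Let $x_0,\dots,x_{\bar k-1}$ be its queries and $x_{\bar k}$ its output. We may assume that they lie in $\mathbb B_2$. Indeed, $F(x)$ can be computed from $x$ and $F(\operatorname{proj}_{\mathbb B_2}x)$, and an output outside $\mathbb B_2$ fails.

*Sampling $V$ gradually.* Let $g_0,\dots,g_{\bar k}$ be independent standard Gaussian vectors in $\mathbb R^n$. We maintain a subspace $H$ on which $V$ has been sampled. Conditionally on the past, $V$ is uniform among its orthogonal extensions. Initially $H=E_0$, which determines $\phi$.

If $x_l$ has a nonzero component orthogonal to $VH$, the preimage of that component has a uniform direction in $H^\perp$. We realize this direction as that of $\operatorname{proj}_{H^\perp}g_l$. In all cases,

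$$z_l:=V^\top x_l\in H+\operatorname{span}\{g_l\}.$$

We then add $z_l$ to $H$, extend $V$ uniformly to $\mathcal M(z_l)$, and add this vector to $H$ too. This determines $F(x_l)$ and preserves the law of $V$.

*A likely event.* Let

$$\mathcal K_l:=\operatorname{span}\{L^ag_j:0\le a\le l,\ 0\le j\le\bar k\}.$$

Let $\mathcal G$ be the event that $\|Y\|\le\frac\tau2\|Y'\|$ for every $(Y,Y')\in\mathcal K_{\bar k}$. The $Y$-components of the generators of $\mathcal K_{\bar k}$ have a law independent of $\nu$.

On the padding, $U$ is a cyclic shift of order $\bar k+1$. Divide the Gram matrix of the $Y'$-components of the generators by $\nu(\bar k+1)$. By the law of large numbers, it converges in probability, as $\nu\to\infty$, to the positive diagonal matrix with entries $4^{-a}$. Hence $\Pr(\mathcal G)\ge9/10$ for large $\nu$.

*Limited progress.* On $\mathcal G$, we show by induction that $H\subseteq E_l+\mathcal K_l$ just before $x_l$ is processed. This holds for $l=0$.

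If it holds for $l$, then $z_l=e+w$ with $e\in E_l$ and $w\in\mathcal K_l$. The padding of $w$ equals that of $z_l$ and has norm at most $2$. The $Y$-component of $w$ therefore has norm at most $\tau$. For $l<\bar k$, Lemma 5 gives

$$\mathcal M(z_l)\in Le+Lw+E_{l+1}\subseteq E_{l+1}+\mathcal K_{l+1},$$

which completes the induction.

*Failure.* On $\mathcal G$, the last $\lceil M/2\rceil$ entries of the row $Y_K$ of $z_{\bar k}$ thus have norm at most $\tau$. Suppose that $z_{\bar k}$ is within $\varepsilon$ of $([y,\dots,y],0)$ for some $y\in\mathcal P$. Then $\sqrt M|y_K|\le\sqrt2(\varepsilon+\tau)$, and

$$\langle c,z_{\bar k}\rangle\ge\sqrt M\,y_0-\varepsilon\ge\sqrt M(y_K-2K\tau)-\varepsilon\ge-3\varepsilon.$$

Hence $\phi(x_{\bar k})\ge-3\varepsilon/2$. On the other hand, the vector with all entries equal to $-\beta/\sqrt M$ lies in $\mathcal P$, so

$$\phi^*\le-\tfrac\beta2+\tfrac\mu2(K+1)\beta^2\le-\tfrac\beta4=-4\varepsilon.$$

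The output is therefore not $\varepsilon$-optimal on $\mathcal G$, which proves the proposition.

For Remark 2, replace $\frac12UY'$ by $0$ in $\mathcal M_0$ and $L$. The proofs of Lemmas 4 and 5 remain valid. Take $\nu=1$, and let the $g_l$ be the coordinate vectors of the padding. Then $\mathcal G$ holds surely, and the same procedure constructs a matrix $V$ on which a given deterministic algorithm fails. ∎

### I. Proof of Theorem 1

Lemma 4 and Proposition 3 give $\mathfrak C\ge\bar k+1\ge KM/2$. Here $K\ge\min\{d,\Lambda\}/768$ and $M\ge\kappa(320\varepsilon)^{1-p}/160$, which proves both lower bounds.

Proposition 2 gives the upper bound for $d\ge\Lambda$. For $d<\Lambda$, we have $\log(d/\varepsilon)\le3\log(1/\varepsilon)$. The upper bound then follows from Proposition 1 and (3), with $\zeta=2^{-14}\varepsilon$. ∎
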